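# FROM CLASS MEANS TO COUNTER MACHINES: GRADIENT FLOW ON ONE NEURON IS TURING COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theories of implicit bias aim to read the outcome of training from the data. We prove that no algorithm can do this for a single neuron with activation $f_a(t)=t+a\sin t$, for any $a>0$. Given a computer program, we construct finite rational samples $A$ and $B$ such that training on $n$ copies of $A$ and one copy of $B$ runs the program on input $n$. The output appears as the label of a fixed test point. The loss is the unregularized logistic loss, all parameters are trained, and the loss converges to its infimum. The result holds for gradient flow and for gradient descent with every small step size, from small initialization in almost every direction. For computable $a$, the functions of $n$ realized as the eventual label are exactly the limit-computable ones. No rule predicts this label on all samples, even with an oracle for the halting problem. For $a>1$, eventual placement of the hidden unit is also undecidable. The mechanism is a drift at small output scale: the weights descend the phase of an oscillation in the class-mean gap, and a phase can decrease forever around a cycle.

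## 1 INTRODUCTION

Many parameter values fit a sample equally well. The theory of implicit bias asks which of them training selects. For linear classifiers on separable data, the limiting direction solves a margin problem and can be found without training. We study a small nonlinear change to that model: the width-one network $N(x)=s f_a(\langle w,x\rangle+b_1)+b_2$, with $f_a(t)=t+a\sin t$.

Anonymous (2026) analyzes this network on an inner-versus-outer interval task. There the minimizer at fixed output scale, corrected by a tracking lag, predicts when the hidden unit becomes correctly placed. Outside that setting the predictions fail or remain unresolved, and the paper leaves open how to tell in advance which branch training will follow.

We show that this problem has no general solution, even with the network and the loss unchanged. In a sufficiently large fixed input dimension, the sample can make training carry out any computation. The construction does not rely on large steps, nonsmoothness or a planted initialization. It works for arbitrarily small $a>0$, where the activation is analytic, increasing and uniformly close to the identity.

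- Gradient flow on one neuron can display any computable sequence of test labels while its loss converges to the global infimum.
- As a function of the mixing ratio of two samples, the eventual label can be any limit-computable function. This class is exact.
- No rule that always returns an answer describes the implicit bias of this neuron, even if the rule may consult the halting problem.
- The proof derives a circle-valued potential from the class-mean gap. A symmetry of the sample then gives exact arithmetic without tuning any real constant.

## 2 SETTING AND THE UNIVERSALITY THEOREM

Fix $a>0$ and write $f=f_a$. The parameters are $\theta=(s,w,b_1,b_2)\in\mathbb R^{d+3}$. A *sample* $S$ is a nonempty finite multiset in $\mathbb Q^d\times\{\pm1\}$, and $nA+B$ is the union of $n$ copies of $A$ with one copy of $B$. The loss is

$$L(\theta)=\frac1{|S|}\sum_{(x,y)\in S}\ell\big(yN_\theta(x)\big),\qquad \ell(t)=\log(1+e^{-t}). \tag{1}$$

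*Training with step $\eta>0$* is full-batch gradient descent, with the iterates placed at the grid times $0,\eta,2\eta,\dots$ and joined linearly. Training with step $\eta=0$ is the flow $\dot\theta=-\nabla L$, for which every time is a grid time.

Placement is defined as in Anonymous (2026), along a line $r\mapsto x(r)$ of test inputs. Put $u(r)=\operatorname{sign}(s)f(\langle w,x(r)\rangle+b_1)$. The unit is *placed* if the minimum of $u$ over $1.2\le|r|\le2$ exceeds its maximum over $|r|\le0.8$.

**Theorem 1 (Universality).** *Let $a>0$ and let $g:\mathbb N^2\to\{\pm1\}$ be computable. There exist a dimension $d$, samples $A$ and $B$, a test point $x_*\in\mathbb Q^d$, a number $\eta_0>0$ and a finite union $Z$ of hyperplanes in $\mathbb R^{d+3}$ with the following property. For every $\theta_0\notin Z$ there is $C>0$ such that, whenever*

$$n\in\mathbb N,\qquad 0\le\eta\le\eta_0,\qquad 0<\alpha\le e^{-C(n+1)}, \tag{2}$$

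*training on $nA+B$ with step $\eta$ from $\alpha\theta_0$ satisfies (i)–(iii).*

*(i) The loss converges to its infimum.*

*(ii) There are times $t_0<t_1<\cdots$ tending to infinity such that $g(n,k)\,N_{\theta(t)}(x_*)\ge1$ for all $t\in\mathcal T_k$. Here $\mathcal T_k=[t_k,t_{k+1}]$ if $g(n,k+1)=g(n,k)$, and $\mathcal T_k=\{t_k\}$ otherwise.*

*(iii) If $a>1$, then on a rational line fixed together with $A$ and $B$, the unit is placed at $t\in\mathcal T_k$ exactly when $g(n,k)=1$.*

The initialization carries no information about the computation. The program is stored in $A$ and $B$, and its input is their mixing ratio.

A function $\chi:\mathbb N\to\{\pm1\}$ is *limit-computable* if $\chi(n)=\lim_k g(n,k)$ for some computable $g$. By the limit lemma of Shoenfield (1959), these are exactly the functions computable with a halting oracle. Call $\chi$ *trainable* if there are $A,B,x_*,\eta_0,Z$ such that, with the quantifiers of Theorem 1, $\chi(n)N_{\theta(t)}(x_*)\ge1$ for all large $t$.

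**Corollary 1 (Exact characterization).** *For computable $a>0$, a function is trainable if and only if it is limit-computable.*

*Proof.* Theorem 1 gives one direction. For the other, fix a rational $\theta_0\notin Z$, a rational $\eta\in(0,\eta_0]$ and an integer $C'\ge C$. Take $\alpha=3^{-C'(n+1)}$. Compute the test logit of the $k$th iterate to within $1/2$, and let $g(n,k)$ be $1$ if the result is positive and $-1$ otherwise. Then $g(n,k)\to\chi(n)$. □

In particular, there is one pair of samples for which the eventual label is $+1$ exactly when the $n$th Turing machine halts. For $a>1$, the same is true of eventual placement. The number of steps before the logit settles has no computable bound in $n$, since such a bound would decide halting.

**Corollary 2 (No prediction rule).** *Let $a>0$. Let $\Pi$ assign a label to every pair of a sample and a rational test point, and suppose that $\Pi$ is computable with a halting oracle. Then there are $S$ and $x_*$ for which training eventually predicts $-\Pi(S,x_*)$. This holds for almost every initial direction, all small initial scales and all small $\eta\ge0$.*

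*Proof.* Enumerate all triples $(A_n,B_n,x_n)$ of two samples and a rational point of a common dimension. The function $\chi(n)=-\Pi(nA_n+B_n,x_n)$ is limit-computable. By Theorem 1 it is trained by some triple, say the one with index $j$. Take $S=jA_j+B_j$ and $x_*=x_j$. □

Sections 3–5 give the construction, and the appendices contain the proofs. Table 1 lists the role of each parameter.

Table 1: Roles of the trained parameters. The variables $v,\tau,p,z$ are affine coordinates for $w$.

| Parameters | Role | Long-time behavior |
|---|---|---|
| $s,v,b_1,b_2$ | Hold the output scale small | Converge |
| $\tau$ | Clock | Increases to infinity |
| $p$ | Finite control | Moves between vertices of a simplex |
| $z$ | Memory, stored in $-\log\lvert z_\nu\rvert$ | Bounded, usually very small |

## 3 COUNTERS FROM TIMERS

A counter machine has finitely many states and counters $c_1,\dots,c_M\in\mathbb N$, with $M\ge1$. At each step it reads its state and which counters vanish. It then changes state and adds $\iota_j\in\{-1,0,1\}$ to each $c_j$, keeping the counters nonnegative. Such machines compute all computable functions (Minsky, 1967). We fix one that starts with counters $(n,0,\dots,0)$, computes $g(n,0),g(n,1),\dots$ in turn, and keeps the latest value in its state as an *output*.

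We simulate it by an automaton with states $q\in\{1,\dots,m\}$ and timers $\nu\in\mathcal I=\{0,\dots,M\}\times\{+,-\}$. Timer $\nu$ has a *depth* $D_\nu\ge0$. In each state, a timer is either *falling*, with base rate $R^0_{\nu q}=-1$, or *rising*, with base rate $R^0_{\nu q}=2$. A falling timer $\nu$ *fires* when it reaches depth zero, and the automaton moves to a successor state $q'$. We call $(q,\nu,q')$ an *edge*.

The counters will be stored in the differences $\Delta_j=D_{(j,+)}-D_{(j,-)}$, with $\Delta_j/\Delta_0$ proportional to $c_j-\frac12$. Fix a rational $\vartheta\in(0,\frac12]$ and put $h=\vartheta/(n+1)$. The following rules define the states and a table $R$ that perturbs $R^0$. Timers rise unless stated otherwise, and unlisted entries of $R$ equal those of $R^0$.

1. In the *start* state, $q=1$, timer $(0,-)$ falls. Its successor is the *load* state, in which $(0,+)$ falls. In the load state, $R_{(j,+),q}=2-h(c_j-\frac12)$ for $j\ge1$, where $c_j$ is the initial counter value. The first round follows.
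2. A *round* simulates one machine step and treats the pairs in the order $j=1,\dots,M,0$. In a *test* state both timers of pair $j$ fall, and the one that fires records $\operatorname{sign}\Delta_j$. In the following *flip* state only the other timer of that pair falls. The states remember the machine state and the signs recorded in the current round.
3. In a flip state of pair $0$, counter $j$ is declared zero if the recorded signs of $\Delta_j$ and $\Delta_0$ differ. This determines the increments $\iota_j$ and the machine state of the next round. Here $R_{(j,+),q}=2-h\iota_j\operatorname{sign}\Delta_0$ for $j\ge1$.
4. State $m$ is never visited. Its entries in $R^0$ and $R$ are chosen to make every row sum equal to $3m$. Its base rates are then at least $2$, and it has no edges.

Every edge $(q,\nu,q')$ has $R^0_{\nu q}=-1$ and $R^0_{\nu q'}=2$. Each state of a round inherits an output $o(q)\in\{\pm1\}$ from its machine state, and the remaining states get output $1$. Only the table depends on $n$, and

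$$R=\frac{nR^A+R^B}{n+1}, \tag{3}$$

where $R^A$ and $R^B$ are rational, independent of $n$, and equal to $R^0+O(\vartheta)$.

Training will not reproduce these rates exactly. It will give rates

$$\lambda_{\nu q}=k_0+k_1R_{\nu q},\qquad |k_0-k_1+1|\le\tfrac1{10},\qquad |k_0+2k_1-2|\le\tfrac1{10}, \tag{4}$$

with constants $k_0,k_1$ that we do not control. It will also make a bounded error at every transition.

To describe these errors, take a pair $(q,D)$ with $q<m$. Let the depths move at the rates $\lambda_{\cdot q}$ until a first timer $\nu$ fires, and call the resulting vector $\widehat D$. The pair is *$K$-clear* if $\widehat D_{\nu'}\ge K$ for all $\nu'\ne\nu$. A *$K$-run* is a sequence of pairs in which every $K$-clear pair is followed by a pair $(q',D')$, where $(q,\nu,q')$ is an edge and $\|D'-\widehat D\|_\infty\le K$.

**Lemma 1 (Timer simulation).** *There is $C_1=C_1(M)$ with the following property. Assume (4), $K\ge1$ and $\bar D\ge C_1K/h$. If a $K$-run starts in state $1$ with every depth within $K$ of $\bar D$, then all its pairs are $K$-clear. Its $k$th round carries the state of the machine after $k$ steps.*

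Each round multiplies every $\Delta_j$ by the same factor, close to $-2$, apart from the intended increments. The unknown constants therefore enter the ratios $\Delta_j/\Delta_0$ only through one fixed unit, and the errors in these ratios are summable (Appendix A).

## 4 THE CLASS-MEAN DRIFT AND THE RATE LAW

Let $\zeta=(p,z)\in\mathbb R^m\times\mathbb R^{\mathcal I}$, with norm $\|\zeta\|=\max(|p|,\|z\|_\infty)$. Write $\mathcal B_r$ for the closed ball of radius $r$. State $q$ is represented by the vertex $\hat e_q=(e_q,0)$, and the depths are $D_\nu=-\log|z_\nu|$. A map is *equivariant* if it commutes with each sign change $z_\nu\mapsto-z_\nu$.

For a complex function $\Psi$, define

$$X_\Psi=-\operatorname{Im}\big(\overline\Psi\,\nabla\Psi\big).$$

If $\Psi=e^{i\Theta}$, then $X_\Psi=-\nabla\Theta$. The phase $\Theta$ is defined only modulo $2\pi$, so it can decrease along every edge of a graph that has cycles. Near $\hat e_q$ we use

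$$\Theta_q(\zeta)=|p-e_q|^2+\tfrac12\sum_\nu R^0_{\nu q}z_\nu^2 .$$

Under $-\nabla\Theta_q$, the control $p$ approaches $e_q$ and the depths move at their base rates.

Call $\Psi$ *admissible for $R$* if it is even in each $z_\nu$ and

$$\Psi(p,0)=\psi(p),\qquad \partial_{z_\nu}^2\Psi(p,0)=\sum_qR_{\nu q}\psi_q(p), \tag{5}$$

where $\psi(\pi p)=\psi(p)$ and $\psi_{\pi(q)}(\pi p)=\psi_q(p)$ for every permutation $\pi$ of the states.

**Lemma 2 (A phase for the automaton).** *There is a smooth $\Psi_0$, supported in the interior of $\mathcal B_2$ and admissible for $R^0$, that equals $e^{i\Theta_q}$ near each $\hat e_q$. For each edge $(q,\nu,q')$, the two trajectories of $X_0=X_{\Psi_0}$ that leave $\hat e_q$ along the $z_\nu$-axis converge to $\hat e_{q'}$. They lie in $\mathcal B_1$ and have $p\in[e_q,e_{q'}]$.*

The closures of these trajectories are the *arcs* of the edge. Let $\Phi_0$ be the time-one map of $X_0$.

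A *$\delta_0$-orbit* of a map $\Phi=(\Phi_p,(\Phi_\nu)_\nu)$ is a sequence $\zeta^l$ with all $z^l_\nu\ne0$ and with the following property. There are $\sigma_l\ge0$ with $\sum_l\sigma_l\le\delta_0$ such that, whenever $\zeta^0,\dots,\zeta^l\in\mathcal B_2$, the next term exists and

$$|p^{l+1}-\Phi_p(\zeta^l)|\le\sigma_l,\qquad e^{-\sigma_l}\le z_\nu^{l+1}/\Phi_\nu(\zeta^l)\le e^{\sigma_l}.$$

**Lemma 3 (Persistence).** *For each $\kappa\in(0,\frac1{10})$ there are $r_1,r_2,\delta_0\in(0,\kappa)$ with the following property. Put $\Omega_q=\{|p-e_q|\le r_1,\ \|z\|_\infty\le r_2\}$. Let $\Phi$ be smooth, equivariant and within $\delta_0$ of $\Phi_0$ in $C^1(\mathcal B_2)$.*

*(a) The map $\Phi$ has a unique fixed point $\zeta_q$ in $\Omega_q\cap\{z=0\}$. The exponent $\lambda_{\nu q}=-\log\partial_{z_\nu}\Phi_\nu(\zeta_q)$ is within $\frac1{10}$ of $R^0_{\nu q}$.*

*(b) There is $K$, depending on $\Phi$ only through a bound on its $C^2$ norm, such that the following holds. If a $\delta_0$-orbit starts in $\Omega_q$ with $(q,D)$ $K$-clear for these exponents, then it later reaches the successor box $\Omega_{q'}$ with depths within $K$ of $\widehat D$. Until then it stays within $\kappa$ of the arcs of that edge.*

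We now obtain such a map from data. Take a finite set $\Xi$ of rational frequencies, four phases $\varphi_k$ near $k\pi/2$, and positive weights $\mu_{\xi k}$ of total mass one. Define

$$U(\tau,\zeta)=\sum_{\xi\in\Xi}\sum_{k=0}^3\mu_{\xi k}\,e^{-sf(\tau+\varphi_k+\langle\xi,\zeta\rangle)},\qquad \frac{d\zeta}{d\tau}=\varepsilon^2V(\tau,\zeta),\qquad V=\frac{\nabla_\zeta U}{\partial_\tau U}. \tag{6}$$

This is gradient flow on an exponential loss at fixed output scale, parametrized by the weight $\tau$. The factor $\varepsilon^2$ will come from scaling the inputs. The identity $f(t+2\pi)=f(t)+2\pi$ makes $V$ periodic in $\tau$.

As $s\to0$, only the class mean of the hidden output matters. We choose the weights so that this mean is $\tau+a\delta\operatorname{Im}(e^{i\tau}\Psi(\zeta))$ plus a constant, with $\delta$ small. The linear term drives the clock. The oscillating term pushes $\zeta$ back and forth, and it also modulates the speed of the clock. The correlation between these two effects leaves a mean drift of $\frac12a^2\delta^2X_\Psi$ to leading order.

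**Proposition 1 (Drift and rate law).** *Fix $\kappa$ and $\delta_0$ as in Lemma 3. There exist $\vartheta$, $\Xi$, a number $\bar s>0$ and weights $\mu_{\xi k}$, affine in $R$ with rational coefficients, such that the following holds uniformly for $R\in[R^A,R^B]$. Let $0<s\le\bar s$ and $|\varphi_k-k\pi/2|\le\bar s$. Then $-e^{s\tau}\partial_\tau U$ lies between positive constants on $\mathbb R\times\mathcal B_3$. For each small $\varepsilon$ there is a positive multiple $P$ of $2\pi$ such that:*

*(a) The solution map $\Phi$ of (6) over $[0,P]$ satisfies the hypotheses of Lemma 3. A solution starting in $\mathcal B_2$ stays within $\kappa$ of the unit-time trajectory of $X_0$ from the same point.*

*(b) The exponents of $\Phi$ satisfy (4).*

Part (a) is an approximation. The affine law in part (b) is exact, which is what allows the computation to continue indefinitely (Appendix C).

## 5 TRAINING RUNS THE MACHINE

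The output weight and both biases are trained, so the sample must hold them in place. Write $w=(v,w_c,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, where $d-2=m+|\mathcal I|$, and put $\beta=(s,v,b_1,b_2)$.

The *anchor distribution* draws $x=(j,0,0)$ with $j$ uniform on $\{\pm1,\pm2\}$. Its label is $+1$ with probability $\operatorname{sigmoid}(s_*f(jv_*))$. Let $L_0(\beta)$ be its logistic loss.

**Lemma 4 (Anchors).** *For every $\bar s>0$ there are $s_*\in(0,\bar s)$ and $v_*>0$ for which the anchor probabilities are rational and the following hold. The point $\beta_*=(s_*,v_*,0,0)$ is a global minimizer of $L_0$ with positive-definite Hessian. The gradient flow of $L_0$ from $(s,v,0,0)$ converges to $\beta_*$ for all sufficiently small $s,v>0$.*

Choose the phases so that $\varphi_k/v_*$ is rational, and choose a rational $\gamma$ with $|\gamma v_*-1|\le r_1/4$. For a large integer $J$ and a small rational $\varepsilon$, define the *program points*

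$$x_{\xi k}=\big(J+\varphi_k/v_*+\gamma\xi_1,\ \ 1,\ \ \varepsilon\xi\big), \tag{7}$$

where $\xi_1$ is the coordinate of $\xi$ paired with $p_1$. Add $(x_{\xi k},+1)$ and $(-x_{\xi k},-1)$ to the anchor distribution, each with mass $\rho\mu_{\xi k}/2$, for a small rational $\rho>0$. Then normalize.

Let $A$ and $B$ be samples of equal size that realize this distribution for $R^A$ and $R^B$. By (3), $nA+B$ realizes it for $R$. Its loss is $(L_0+\rho L_1)/(1+\rho)$, where $L_1$ is the mean loss of the program points. We drop the denominator, which only rescales time and step size.

Put

$$\tau=w_c+Jv_*,\qquad \zeta=\varepsilon\omega+\gamma v_*\hat e_1,\qquad E=e^{-s_*\tau}.$$

Then

$$\langle w,x_{\xi k}\rangle=\tau+\varphi_k+\langle\xi,\zeta\rangle+(v-v_*)\big(J+\varphi_k/v_*+\gamma\xi_1\big). \tag{8}$$

From now on, $U$ and $V$ are taken at $s=s_*$.

**Lemma 5 (Late training).** *Let $J$ be large, $\eta$ small and $0<\rho\le1$. Suppose that at some grid time $|w_c|\le1$, $\zeta\in\mathcal B_2$, all $z_\nu\ne0$, and $|\beta-\beta_*|\le E^{3/4}$. Then, for as long as $\zeta$ stays in $\mathcal B_3$, the bound on $\beta$ persists, $\dot\tau/(\rho E)$ lies between positive constants, and*

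$$\frac{dp}{d\tau}=\varepsilon^2V_p+O(E^{1/2}),\qquad \frac{d\log|z_\nu|}{d\tau}=\varepsilon^2\frac{V_\nu}{z_\nu}+O(E^{1/2}). \tag{9}$$

*The constants do not depend on $J,\rho,\eta$ or $n$.*

The reflection $(s,w,b_1)\mapsto(-s,-w,-b_1)$ preserves the network and its oriented hidden output, and it commutes with training.

**Lemma 6 (Early training).** *Given $J$, there are $\rho$, $\eta_0$ and a finite union $Z$ of hyperplanes with the following property. For every $\theta_0\notin Z$ there are $\alpha_0$ and $K_0$ such that, for all $n$, $\eta\le\eta_0$ and $\alpha\le\alpha_0$, training from $\alpha\theta_0$ or from its reflection reaches the hypotheses of Lemma 5. At that time $|p-e_1|\le r_1/2$, and every depth is within $K_0$ of $\log(1/\alpha)$.*

Small initialization thus sets all the timers to about $\log(1/\alpha)$. The anchors bring the output scale to $s_*$, after which training follows (6) with summable errors. Appendix F combines these statements to prove Theorem 1.

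## 6 WHERE THE THEOREM APPLIES

The theorem covers every $a>0$. The boundary $a=1$, which decides whether the interval task can be represented, matters only for the placement statement.

The theorem is false at $a=0$. Do et al. (2026) prove that a gradient trajectory of a $C^1$ function definable in an o-minimal structure meets each definable set in finitely many time intervals. For the identity, tanh, softplus and GELU activations, a test label can therefore change only finitely often under gradient flow on a finite sample. This holds at any width or depth. Theorem 1 with $g(n,k)=(-1)^k$ gives infinitely many changes for one neuron, after an arbitrarily small analytic perturbation of the identity.

The failure of prediction is not caused by a failure of optimization, since the loss reaches its infimum in the limit. It is also not caused by sensitivity to the seed or the step size, since all runs covered by (2) display the same sequence of labels.

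## 7 RELATED WORK

Anonymous (2026) supplies the model, the placement criterion and two observations used here. At small output scale the loss is governed by the class-mean gap, and shifting the preactivation by a period adds a constant to the hidden output. That paper uses the shift to distinguish windings of a stationary branch. In our construction training winds forever. Up to affine changes, $f_1$ is the Snake activation of Ziyin et al. (2020).

For linear predictors, margin maximization and the regularization path describe the limiting direction (Rosset et al., 2003; Soudry et al., 2018; Ji et al., 2020). Related results hold for homogeneous, quasi-homogeneous and near-homogeneous networks once the data are separated (Lyu & Li, 2020; Ji & Telgarsky, 2020; Kunin et al., 2023; Cai et al., 2025). Corollary 2 limits how far any such description can extend.

The closest result on computation by training is that of Chatziafratis et al. (2019). They encode polynomial-space computations in online gradient descent, using an ordered sequence of examples. Abbe & Sandon (2018) and Welper (2020) emulate learning algorithms by training networks designed for that purpose. Here the architecture is one neuron, the objective is fixed, time may be continuous, and memory is unbounded. Universality of recurrent networks (Siegelmann & Sontag, 1995) and of an autoregressive neuron (Magen et al., 2026) concerns inference with prescribed weights.

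Undecidability in smooth dynamics goes back to Moore (1990). Universal potential wells (Tao, 2017) and gradient fields (Cardona et al., 2023) have been built with freely chosen potentials. Encoding counters by quantities that move at piecewise-constant rates comes from hybrid systems (Alur et al., 1995; Asarin et al., 1995). Persistence of heteroclinic connections under symmetry is classical (Guckenheimer & Holmes, 1988), and Ashwin & Postlethwaite (2013) realize graphs by such connections. The mean drift in Section 4 is analogous to the Stokes drift of a particle in a wave. We add the realization of these mechanisms by the logistic loss of one neuron, the exact rate law for rational data, and the entry from generic small initialization.

## 8 METHODOLOGY AND LIMITATIONS

All claims are proved analytically. Beyond elementary analysis, the proofs use universality of counter machines, the limit lemma and first-order periodic averaging. The constants are chosen in the order listed in Appendix F. They need not be computed, because the same finite samples serve every $n$.

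This is a worst-case result. The samples are large and exactly symmetric, and the four anchor inputs carry both labels. The dimension depends on the machine, so the theorem does not contradict the predictions made for the one-dimensional interval task. The simulation is very slow, since rounds lengthen geometrically in $\tau$ while $\tau$ grows logarithmically in time. It also assumes exact arithmetic. We make no claim about Adam, minibatch noise or samples whose loss tends to zero.

## AI USE STATEMENT

The results and the text were produced by an AI system. The proofs have not been formally verified or independently reviewed.

## A THE TIMER SIMULATION

*Proof of Lemma 1.* Put

$$\lambda_\downarrow=k_1-k_0,\qquad \lambda_\uparrow=k_0+2k_1,\qquad \Lambda=\lambda_\uparrow/\lambda_\downarrow,\qquad \bar h=hk_1/\lambda_\uparrow .$$

By (4), $1.7\le\Lambda\le2.4$ and $0.4h\le\bar h\le0.6h$. Since $\vartheta\le\frac12$, every rising timer in a visited state has rate at least one. Constants in $O(\cdot)$ depend only on $M$, and $C_1$ is taken large relative to them. The *duration* of a pair is the time needed to move from $D$ to $\widehat D$.

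**Effect of a clear round.** A test changes each $\Delta_j$ by $O(K)$, and the shallower timer of the tested pair fires. The following flip of pair $j$ lasts $|\Delta_j|/\lambda_\downarrow+O(K)$. It therefore replaces $\Delta_j$ by $-\Lambda\Delta_j+O(K)$. The other differences change by $O(K)$, except that the flip of pair $0$ also adds $-\Lambda\bar h\iota_j\Delta_0$ to $\Delta_j$. A round of clear pairs thus gives

$$\Delta_0'=-\Lambda\Delta_0+O(K),\qquad \Delta_j'=-\Lambda(\Delta_j+\bar h\iota_j\Delta_0)+O(K). \tag{10}$$

**Loading.** The start pair is clear. After it, timer $(0,-)$ has depth $O(K)$ and all the others have depth $(1+\Lambda)\bar D+O(K)$. The load pair lasts at least $\bar D$ and is also clear. After it,

$$\Delta_0=-\Lambda(1+\Lambda)\bar D+O(K),\qquad \Delta_j=\bar h(c_j-\tfrac12)\Delta_0+O(K).$$

**Induction.** Let $c_j$ now denote the counters after $k$ machine steps. We claim that round $k$ starts in the correct machine state, with

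$$|\Delta_0|\ge(3/2)^k\bar D,\qquad \big|\Delta_j/\Delta_0-\bar h(c_j-\tfrac12)\big|\le\bar h/4. \tag{11}$$

This holds for $k=0$, with error $O(K/\bar D)$ in the second inequality.

Assume the claim through round $k$. Then every $|\Delta_j|$ is at least $h\bar D/10$. Each flip in the round lasts at least $h\bar D/20$, so its rising timers end at least that deep. Each test follows a flip or the load state, during which both of its timers were rising. It therefore lasts at least $h\bar D/40$. At its end the rising timers have depth at least $h\bar D/40$, and the unfired timer of the tested pair has depth $|\Delta_j|+O(K)$. Applying these bounds in order shows that every pair of the round is clear.

Each $\Delta_j$ changes by only $O(K)$ before its test, so the recorded signs are those at the start of the round. By (11), the signs of $\Delta_j$ and $\Delta_0$ differ exactly when $c_j=0$. The automaton therefore selects the correct transition.

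We have $c_j\le n+k$, so $|\Delta_j/\Delta_0|\le k+1$. Equation (10) now gives $|\Delta_0'|\ge\frac32|\Delta_0|$ and

$$\frac{\Delta_j'}{\Delta_0'}=\frac{\Delta_j}{\Delta_0}+\bar h\iota_j+O\!\left((k+1)(2/3)^k\frac K{\bar D}\right).$$

The errors from all rounds sum to $O(K/\bar D)$, which is at most $\bar h/4$ for large $C_1$. This proves (11) for $k+1$. □

## B THE PHASE AND ITS PERTURBATIONS

*Proof of Lemma 2.* For an edge $(q,\nu,q')$, draw a path from $\hat e_q$ along the $z_\nu$-axis to height one, and then straight to $\hat e_{q'}$. Round the corner slightly, inside the triangle spanned by the path. Add the mirror image under $z_\nu\mapsto-z_\nu$.

These arcs meet only at vertices. For different timers or opposite signs, their nonzero $z$-components differ. For a fixed $\nu$, distinct edges have distinct sources. No source is a target, because the base rate of $\nu$ is $-1$ at a source and $2$ at a target. The segments $[e_q,e_{q'}]$ can therefore meet only at a common target, and the only point of an arc above its target is the vertex.

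Within distance $0.3$ of a vertex, the arcs are radial segments. On each of them, $-\nabla\Theta_q$ is tangent and points forward. For an outgoing segment this is immediate. For an incoming segment it holds because $p-e_q$ and $z_\nu$ both contract at rate $2$.

On each arc, choose a smooth function that equals $\Theta_q$ on the initial segment, equals $\Theta_{q'}-2\pi$ on the final segment, and has negative derivative in between. This is possible because $|\Theta_q|,|\Theta_{q'}|<\pi$ on those segments. Take thin disjoint tubes around the parts of the arcs at distance greater than $0.1$ from the vertices. Extend each function to its tube, constantly along normals.

Between distances $0.2$ and $0.3$ from the endpoints, interpolate by a cutoff to $\Theta_q$ and $\Theta_{q'}-2\pi$. The functions being interpolated have the same value and gradient on the arc, so the interpolant has that gradient too. Make all choices symmetric in the signs of $z$. We obtain a smooth function $e^{i\Theta}$ on the union of the tubes and the open balls of radius $0.2$ about the vertices. Each open arc is a trajectory of $-\nabla\Theta$.

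Multiply $e^{i\Theta}$ by a cutoff that is even in each $z_\nu$, is supported in this union, and equals one near the arcs and vertices. The tubes stay away from $\{z=0\}$. Near $\{z=0\}$ we may therefore take the cutoff to be $\sum_q b(|p-e_q|)$ for a single bump function $b$. The product $\Psi_0$ satisfies (5) with

$$\psi=\sum_qb(|p-e_q|)e^{i|p-e_q|^2},\qquad \psi_q=i\,b(|p-e_q|)e^{i|p-e_q|^2}.\qquad □$$

*Proof of Lemma 3.* **Choice of boxes.** Choose $r_2<\kappa/4$ so small that, on $\|\zeta-\hat e_q\|\le r_2$, the map $\Phi_0$ multiplies $p-e_q$ by $e^{-2}$ and $z_\nu$ by $e^{-R^0_{\nu q}}$. For each edge $(q,\nu,q')$ define the exit set

$$\mathcal E(r)=\{|p-e_q|\le r,\ \ r_2\le|z_\nu|\le4r_2,\ \ z_{\nu'}=0\text{ for }\nu'\ne\nu\}.$$

The set $\mathcal E(0)$ lies on the arcs, so some iterate of $\Phi_0$ takes it into $\|\zeta-\hat e_{q'}\|<r_2$. For small $r_1<r_2$ the same holds for $\mathcal E(r_1)$, with all intermediate points within $\kappa/2$ of the arcs. These points remain in the invariant $(p,z_\nu)$-subspace, which $\Phi_0$ contracts near $\hat e_{q'}$. Hence there is $N$, common to all edges, such that $\Phi_0^N$ takes $\mathcal E(r_1)$ into the interior of $\Omega_{q'}$.

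By compactness, there is $r_3\in(0,r_2)$ such that the following holds for small $\delta_0$. Every $\delta_0$-orbit of $\Phi$ that starts within $r_3$ of $\mathcal E(r_1)$ is in $\Omega_{q'}$ after $N$ steps, and it stays within $\kappa$ of the arcs meanwhile.

**Exponents.** Equivariance makes $\Phi_\nu$ vanish at $z_\nu=0$, so $\Phi_\nu/z_\nu$ is an average of $\partial_{z_\nu}\Phi_\nu$ along a segment. For the flow map $\Phi_0$ this quotient is positive. For small $\delta_0$ we can therefore write

$$\Phi_\nu(\zeta)=z_\nu e^{-\lambda_\nu(\zeta)}\quad\text{on }\mathcal B_2 .$$

The function $\lambda_\nu$ is bounded, and its Lipschitz constant is controlled by the $C^2$ norm of $\Phi$. On $\Omega_q$ it is within $\frac1{10}$ of $R^0_{\nu q}$. Also, $\Phi$ maps $\Omega_q\cap\{z=0\}$ into itself with Lipschitz constant at most $\frac12$. This proves (a), with $\zeta_q=(p_q,0)$ and $\lambda_{\nu q}=\lambda_\nu(\zeta_q)$.

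**Motion in a box.** Take $\delta_0$ with $e^{-2}r_1+2\delta_0\le r_1$. An orbit can then leave $\Omega_q$ only when some $|z_\nu|$ exceeds $r_2$. While the orbit is in $\Omega_q$, each $|z_\nu^l|$ is monotone and changes by a factor of at least $e^{0.8}$ per step. Some timer is falling, so there is a first exit index $l_*$, and $\sum_{l<l_*}|z_\nu^l|\le2$ for each $\nu$. Moreover,

$$|p^{l+1}-p_q|\le\tfrac12|p^l-p_q|+\|z^l\|_\infty+\sigma_l\qquad(l<l_*).$$

It follows that $\sum_{l<l_*}\|\zeta^l-\zeta_q\|=O(1)$, however long the visit lasts. Since $\lambda_\nu$ is Lipschitz,

$$D_\nu^l=D_\nu+l\lambda_{\nu q}+O(1)\qquad\text{for all }\nu\text{ and all }l\le l_*. \tag{12}$$

**Exit.** At the exit, some falling timer has $r_2<|z_\nu|\le e^{1.2}r_2<4r_2$, and all depths are positive. By (12), $l_*$ is within $O(1)$ of the ideal firing time. Thus $\|D^{l_*}-\widehat D\|_\infty\le K_1$ for a constant $K_1$.

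Suppose that the pair is $K$-clear with $K>K_1+\log(1/r_3)$. Then every timer other than the one that ideally fires has $|z_{\nu'}^{l_*}|<r_3$. So the correct timer causes the exit, and $\zeta^{l_*}$ is within $r_3$ of its exit set. The next $N$ steps lead to $\Omega_{q'}$ and change each depth by $O(1)$. Enlarging $K$ proves (b). □

## C REALIZATION BY DATA

We use first-order periodic averaging in the following form (Sanders et al., 2007, Chapter 2). Let $V$ be smooth and $2\pi$-periodic in $\tau$, with mean $\overline V$, and fix $T$. Solutions of $\zeta'=\varepsilon^2V(\tau,\zeta)$ and $\zeta'=\varepsilon^2\overline V(\zeta)$ with the same initial value differ by $O(\varepsilon^2)$ for $0\le\tau\le T/\varepsilon^2$, provided the averaged solution stays in a fixed compact subset of the open domain. The constant depends only on $T$, that compact set and bounds for $V$ and its first derivatives.

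*Proof of Proposition 1.* **Trigonometric approximation.** A smooth function $F$ that is even in each $z_\nu$ can be written as $F(p,0)+\sum_\nu z_\nu^2F_\nu$, with each $F_\nu$ smooth and even. To see this, set the coordinates of $z$ to zero one at a time and use Taylor's formula. Applying the decomposition twice gives

$$\Psi_0=\psi(p)+\tfrac12\sum_{\nu,q}z_\nu^2R^0_{\nu q}\psi_q(p)+\sum_{\nu,\nu'}z_\nu^2z_{\nu'}^2F_{\nu\nu'}(\zeta).$$

Since $\mathcal B_3\subset(-\pi,\pi)^{d-2}$, we can approximate $\psi$, $\psi_q$ and $F_{\nu\nu'}$ in $C^2(\mathcal B_3)$ by trigonometric polynomials with coefficients in $\mathbb Q+i\mathbb Q$. Averaging over permutations and sign changes preserves their symmetries. Replace each $z_\nu^2$ by $2H^2(1-\cos(z_\nu/H))$ for a large integer $H$, and replace $R^0$ by $R$. The result is a trigonometric polynomial

$$\Psi=\sum_{\xi\in\Xi}\widehat\Psi_\xi\,e^{i\langle\xi,\zeta\rangle}$$

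that is admissible for $R$ and affine in $R$. Its restriction to $z=0$ does not depend on $R$. With accurate approximations and small $\vartheta$, the field $X_\Psi$ is as close to $X_0$ in $C^1(\mathcal B_3)$ as we wish. By adding zero coefficients, take $\Xi=\Xi_1^{d-2}$ with $\Xi_1=-\Xi_1\subset\mathbb Q$.

**Weights.** For a small rational $\delta>0$, put

$$\mu_{\xi k}=\frac1{4|\Xi|}+\frac\delta2\operatorname{Re}\big((-i)^k\widehat\Psi_\xi\big). \tag{13}$$

These weights are positive and satisfy $\sum_k\mu_{\xi k}=1/|\Xi|$ and $\sum_ki^k\mu_{\xi k}=\delta\widehat\Psi_\xi$.

**Drift.** With $t_{\xi k}=\tau+\varphi_k+\langle\xi,\zeta\rangle$, we have

$$V=\frac{\sum\mu_{\xi k}\,\xi\,f'(t_{\xi k})e^{-sf(t_{\xi k})}}{\sum\mu_{\xi k}\,f'(t_{\xi k})e^{-sf(t_{\xi k})}}.$$

The shift $\tau\mapsto\tau+2\pi$ multiplies the numerator and the denominator by $e^{-2\pi s}$. The formula also makes sense at $s=0$. At $s=0$ and $\varphi_k=k\pi/2$, it becomes

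$$V=\frac{a\delta\operatorname{Im}(e^{i\tau}\nabla\Psi)}{1+a\delta\operatorname{Re}(e^{i\tau}\Psi)},$$

because $\sum_{\xi\in\Xi}\xi=0$. The numerator has mean zero. The mean of $\operatorname{Im}(e^{i\tau}\nabla\Psi)\operatorname{Re}(e^{i\tau}\Psi)$ is $\frac12\operatorname{Im}(\overline\Psi\nabla\Psi)$. Expanding the denominator gives

$$\frac{2}{a^2\delta^2}\overline V=X_\Psi+O(\delta)\quad\text{in }C^1(\mathcal B_3).$$

Fix $\delta$ small, and then choose $\bar s$. By continuity on $[0,2\pi]\times\mathcal B_3$, the denominator stays positive and $2\overline V/(a\delta)^2$ stays close to $X_0$ for all permitted $s$ and $\varphi_k$. The bounds on $-e^{s\tau}\partial_\tau U$ follow from its periodicity.

Let $P$ be the multiple of $2\pi$ nearest to $2/(a\delta\varepsilon)^2$. The flow of $X_0$ preserves $\mathcal B_2$. Apply the averaging theorem to (6) together with its variational equation. As $\varepsilon\to0$, the solutions and their derivatives with respect to initial values converge uniformly to those of $2\overline V/(a\delta)^2$ over unit time. Finally, $\widehat\Psi_\xi$ is unchanged when the sign of a $z$-coordinate of $\xi$ changes. Hence $U$ is even in each $z_\nu$, and $\Phi$ is equivariant. This proves (a).

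**Rate law.** Write $\xi=(\xi_p,\xi_z)$. For fixed $\xi_p$, the sums $\sum_{\xi_z}\widehat\Psi_\xi$ and $-\sum_{\xi_z}\xi_\nu^2\widehat\Psi_\xi$ are the Fourier coefficients of the two functions in (5). The values of $U$ and $\partial_{z_\nu}^2U$ at $z=0$ depend on the weights only through $\sum_{\xi_z}\mu_{\xi k}$ and $\sum_{\xi_z}\xi_\nu^2\mu_{\xi k}$.

By (5) and (13), $U(\tau,p,0)$ is therefore invariant under permutations of $p$, and

$$\partial_{z_\nu}^2U(\tau,p,0)=U_0(\tau,p)+\sum_{q'}R_{\nu q'}U_{q'}(\tau,p).$$

Here $U_0$ comes from the constant term in (13). It is permutation invariant and independent of $\nu$, since $\Xi$ is a product grid. The other terms are independent of $\nu$ and satisfy $U_{\pi(q')}(\tau,\pi p)=U_{q'}(\tau,p)$.

Let $\Gamma_q$ be the solution of (6) that starts at $\zeta_q$. It lies in $\{z=0\}$, and uniqueness of the fixed points gives $\Gamma_{\pi(q)}=\pi\Gamma_q$. Along $\Gamma_q$, the variational equation for $z_\nu$ is scalar. Thus

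$$\lambda_{\nu q}=-\varepsilon^2\int_0^P\frac{\partial_{z_\nu}^2U}{\partial_\tau U}\big(\tau,\Gamma_q(\tau)\big)\,d\tau .$$

By permutation symmetry, $U_0$ contributes a number $I_0$ independent of $q$. The term $U_{q'}$ contributes one number $I_1$ when $q'=q$ and another number $I_2$ when $q'\ne q$. Every row of $R$ sums to $3m$, so

$$\lambda_{\nu q}=I_0+I_1R_{\nu q}+I_2(3m-R_{\nu q}).$$

This is the affine law in (4). In the start state $R=R^0$, and both values $-1$ and $2$ occur. Lemma 3(a) then gives the two inequalities. □

## D THE ANCHORS

*Proof of Lemma 4.* Put $F(v)=f(2v)/f(v)=2-av^2/(1+a)+O(v^4)$. Choose $v_0\le\pi/8$ such that $F'<0$ on $(0,2v_0)$. On this interval we also have $f'(v)>f'(2v)>0$.

On the strip $s>0$, $0<v<2v_0$, the map $(s,v)\mapsto(N_1,N_2)=(sf(v),sf(2v))$ is injective. Its Jacobian determinant is $sf(v)^2F'(v)\ne0$, so the map is open. We can therefore choose $0<s_*<\min(\bar s,v_0/2)$ and $v_*\in(v_0,2v_0)$ with rational anchor probabilities.

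At $\beta_*$ the network reproduces these probabilities, so $\beta_*$ is a global minimizer. Its Hessian is positive definite if the Jacobian of the four logits is nonsingular. That Jacobian splits into an odd block in $(s,v)$ and an even block in $(b_1,b_2)$. The first was just computed. The second has determinant $s_*(f'(v_*)-f'(2v_*))\ne0$.

The loss $L_0$ is even in $(b_1,b_2)$, so the plane $b_1=b_2=0$ is invariant. Let $Y_j=\operatorname{sigmoid}(N_j)-\operatorname{sigmoid}(s_*f(jv_*))$. Up to a constant factor, the flow in this plane is

$$\dot s=-Y_1f(v)-Y_2f(2v),\qquad \dot v=-s\big(Y_1f'(v)+2Y_2f'(2v)\big).$$

Start with $s,v>0$ so small that $v<v_0/2$ and $Y_1,Y_2<0$.

**Both residuals negative.** In this stage $s$ and $v$ increase. Concavity gives $tf'(t)\le f(t)$ on $[0,\pi]$, so $v^2-s^2$ does not increase. If $v$ reached $v_*$, then $Y_1\le0$ would give $s\le s_*$, and so $v_*^2\le v(0)^2+s_*^2<v_0^2$. This is false. Hence $v<v_*$ throughout the stage, including at its end. The inequality $Y_1\le0$ also bounds $s$. Since $F(v)>F(v_*)$, the stage can end only with $Y_2=0>Y_1$.

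**Residuals of opposite sign.** In the strip, $(\dot N_1,\dot N_2)$ is minus a matrix with positive entries applied to $(Y_1,Y_2)$. The flow therefore points into the region $Y_1<0<Y_2$ along both of its sides, and the corner is an equilibrium. In this region $F(v)>F(v_*)$, so $v<v_*$. Furthermore,

$$\frac d{dt}\left(\frac{s^2}2-\int_0^v\frac{f}{f'}\right)=\frac{sY_2f(v)^2F'(v)}{f'(v)}\le0,$$

so $s$ is bounded above. The inequality $Y_2\ge0$ then bounds $s$ and $v$ away from zero.

In either case the trajectory stays in a compact subset of the strip. The Jacobian is nonsingular there, so the only critical point is $(s_*,v_*)$. The gradient flow converges to it. □

## E THE FULL TRAINING DYNAMICS

The mirrored sample makes the loss even in $(b_1,b_2)$. By (7) and (13), the loss is also even in each $z_\nu$.

*Proof of Lemma 5.* Consider a point with $\tau\ge Jv_*-1$, $\zeta\in\mathcal B_3$ and $|\beta-\beta_*|\le E^{3/4}$. Then $J=O(\tau)$, and $E$ is as small as we wish when $J$ is large.

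The two examples associated with $x_{\xi k}$ have margins $sf(\langle w,x_{\xi k}\rangle\pm b_1)\pm b_2$. By (8), the arguments of $f$ differ from $t_{\xi k}$ by $O(\tau E^{3/4})=O(E^{1/2})$. The margins differ from $s_*f(t_{\xi k})$ by the same order. For $j=1,2$ we have $\ell^{(j)}(t)=(-1)^je^{-t}(1+O(e^{-t}))$.

Consequently, the first and second derivatives of $L_1$ in $(\tau,\zeta)$ differ from those of $U$ by $O(E^{3/2})$. Also $|\nabla_\beta L_1|=O(\tau E)$. Both $L_1$ and $U$ are even in $z_\nu$, so integrating the second-derivative estimate gives

$$\partial_{z_\nu}L_1=\partial_{z_\nu}U+O(|z_\nu|E^{3/2}).$$

The velocities are $\dot\tau=-\rho\,\partial_\tau L_1$ and $\dot\zeta=-\rho\varepsilon^2\nabla_\zeta L_1$, evaluated at the latest grid time. By Proposition 1, $-\partial_\tau U$ is comparable to $E$. This gives the bounds on $\dot\tau$, and division gives (9) at grid times. During one descent step, $\tau$, $p$ and $\log|z_\nu|$ change by $O(\eta E)$. The functions $V_p$ and $V_\nu/z_\nu$ are smooth and periodic in $\tau$, so (9) also holds between grid times.

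It remains to preserve the bound on $\beta$. The Hessian of $L_0$ is positive definite near $\beta_*$. Hence there is $c>0$ such that, for small $\eta$, a step of length $t\le\eta$ gives

$$|\beta-\beta_*|\le(1-ct)E^{3/4}+O(t\tau E)\le(1-ct/2)E^{3/4},$$

where $E$ is evaluated before the step. Over the same step, $E^{3/4}$ is multiplied by $1-O(tE)$, which is at least $1-ct/2$ for large $J$. The bound therefore persists. For the flow, the same estimates in differential form show that $|\beta-\beta_*|-E^{3/4}$ has negative derivative whenever it vanishes. □

*Proof of Lemma 6.* All constants in this proof may depend on $J$. They are uniform in $n$ and in small $\rho$ and $\eta$.

**The saddle at the origin.** The labels are balanced, so

$$L_0+\rho L_1=\text{const}-s\langle w,\mathbf m\rangle+\frac{1+\rho}8b_2^2+O(|\theta|^3),\qquad \mathbf m=\mathbf m_0+\rho\,\frac{1+a}2\sum_{\xi,k}\mu_{\xi k}x_{\xi k}.$$

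The anchor term $\mathbf m_0$ is a positive multiple of the first basis vector. The vector $\mathbf m$ does not depend on $n$. Indeed, $\sum_k\mu_{\xi k}$ is constant, and $\sum_\xi\mu_{\xi k}$ depends only on $\Psi(0)$.

The Hessian at the origin has exactly one negative eigenvalue, $-|\mathbf m|$, with unit eigenvector $\mathbf e=(1,\mathbf m/|\mathbf m|,0,0)/\sqrt2$. Let $Z$ be the union of $\mathbf e^\perp$ and the hyperplanes $\{z_\nu=0\}$. Given $\theta_0\notin Z$, reflect it if necessary so that $\langle\theta_0,\mathbf e\rangle>0$.

**Escape.** Write $\theta=y\mathbf e+\theta_\perp$. In the linearized dynamics, $y$ grows exponentially and $|\theta_\perp|$ does not increase. For small $\alpha$, the true trajectory therefore has $|\theta_\perp|\le y/20$ and $y=O(\alpha)$ at a grid time bounded in terms of $\theta_0$.

In this cone, while $y$ is small, $y$ increases at a rate between $|\mathbf m|y/2$ and $2|\mathbf m|y$. The norm $|\theta_\perp|$ increases at rate at most $O(y^2)$. These rates are evaluated at the latest grid time. Choose $r>0$, independent of $\theta_0$ and $\rho$, so small that the cone is invariant while $y\le2r$. Take it also small enough for Lemma 4 to apply on $[r/2,2r]^2$.

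Let $t_e$ be the first grid time with $y\ge r$. Exponential growth gives $\int_0^{t_e}|\theta|\,dt\le1$, after decreasing $r$ and then $\alpha_0$. For small $\rho$, the direction $\mathbf m/|\mathbf m|$ is close to the first basis vector, so $s,v\in[r/2,2r]$ at time $t_e$.

Put $b=(b_1,b_2)$. Evenness shows that the gradient in $b$ is $(0,(1+\rho)b_2/4)+O(|\theta||b|)$. Hence $|b(t_e)|=O(\alpha|\theta_0|)$. The gradient in $(w_c,\omega)$ is $O(\rho|s|)$, so $|(w_c,\omega)|=O(\alpha|\theta_0|+\rho)$ at time $t_e$. Evenness in $z_\nu$ gives $\dot z_\nu=O(\rho|s||z_\nu|)$, so each depth has changed by $O(1)$.

**Approach to the anchors.** The compact set $[r/2,2r]^2\times\{0\}$ lies in the basin of the asymptotically stable point $\beta_*$. There is therefore a time $T$ after which every $L_0$-trajectory from this set stays within $\frac12e^{-3s_*(Jv_*+1)/4}$ of $\beta_*$.

On $[t_e,t_e+T+1]$, compare training with the $L_0$-trajectory that has the same $(s,v)$ at time $t_e$ and all other parameters zero. Gronwall's inequality bounds their distance by $O(\alpha|\theta_0|+\rho+\eta)$. The depths again change by $O(1)$. Choose $\rho$ and $\eta_0$ small, and then $\alpha_0$. At a grid time in $[t_e+T,t_e+T+1]$, the hypotheses of Lemma 5 hold and $|p-e_1|\le r_1/2$. The initial depths were $\log(1/\alpha)$ plus constants depending on $\theta_0$, which proves the last assertion. □

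## F PROOF OF THEOREM 1

**Order of constants.** The machine determines the automaton and $\Psi_0$. We then choose, in order:

1. the tolerance $\kappa$, small in terms of $a$, $m$ and $\Psi_0$;
2. $r_1,r_2,\delta_0$ from Lemma 3;
3. $\vartheta,\Xi,\mu,\bar s$ from Proposition 1;
4. $s_*,v_*$ from Lemma 4, followed by $\varphi_k$ and $\gamma$;
5. a rational $\varepsilon$ small enough for Proposition 1 and for $2\pi\varepsilon^2\sup|V|\le r_1/4$;
6. a large integer $J$;
7. $\rho$ and $\eta_0$, small enough for Lemmas 5 and 6.

None of these choices depends on $n$ or $\theta_0$. The constant $K$ of Lemma 3 is also independent of $n$, because $R$ ranges over a compact segment.

**The run.** Fix $\theta_0\notin Z$ and apply Lemma 6. The reflection affects none of the conclusions. Let $\tau_0$ be the first multiple of $2\pi$ reached afterwards, and put $\tau_l=\tau_0+lP$. By (9) and the choice of $\varepsilon$, we have $\zeta(\tau_0)\in\Omega_1$ for large $J$ and small $\alpha$. Its depths are $\log(1/\alpha)+O(1)$, with a constant depending on $\theta_0$.

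Suppose that Lemma 5 applies up to $\tau_l$ and that $\zeta(\tau_l)\in\mathcal B_2$. By (9) and Gronwall's inequality, $\zeta$ stays within $O(e^{-s_*\tau_l/2})$ of the solution of (6) on $[\tau_l,\tau_{l+1}]$. In particular it stays in $\mathcal B_3$, and the lower bound on $\dot\tau$ shows that $\tau_{l+1}$ is reached in finite time. Integrating the second equation in (9) gives the same error for $\log|z_\nu|$.

For large $J$, these errors sum to at most $\delta_0$. Thus $\zeta^l=\zeta(\tau_l)$ is a $\delta_0$-orbit of $\Phi$. By Lemma 3, its successive arrivals in the boxes $\Omega_q$ form a $K$-run, and Proposition 1 gives (4).

A $K$-run is also a $K'$-run for every $K'\ge K$. Choose $K'$ to cover the spread of the initial depths, and apply Lemma 1 with $\bar D=\log(1/\alpha)$. Its hypothesis is $\bar D\ge C_1K'(n+1)/\vartheta$, which follows from (2) for a large $C$ depending on $\theta_0$. The run is therefore infinite and follows the machine.

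**Convergence of the loss.** We have $\tau\to\infty$ with $\zeta$ bounded. Lemma 5 gives $\beta\to\beta_*$, and (8) then shows that all program margins tend to infinity. Hence $L_0+\rho L_1\to\min L_0$. Since $L_1\ge0$, this limit is the infimum. This proves (i).

**The test label.** The arcs are invariant under $X_0$. By Lemma 3(b), Proposition 1(a) and Gronwall's inequality, the whole trajectory between two arrivals stays within $C_0\kappa$ of the arcs of the corresponding edge. Here $C_0$ depends only on $\Psi_0$.

Let $o=(o(q))_q\in\mathbb R^m$ and $x^\circ=(\gamma o(1),0,\varepsilon(o,0))$. Then

$$\langle w,x^\circ\rangle=\langle o,p\rangle+\gamma o(1)(v-v_*).$$

For small $\kappa$ and large $J$, this number is within $\frac12$ of $o(q)$ in the box $\Omega_q$. The same holds throughout any transition whose two states have output $o(q)$. We also have $s\ge s_*/2$, $|b_1|,|b_2|\le1$ and $|f(t)-t|\le a$. A large integer multiple $x_*$ of $x^\circ$ therefore satisfies $o(q)N_\theta(x_*)\ge1$ at all these times.

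Let $t_k$ be the arrival time that begins the round in which the machine has just set its output to $g(n,k)$. Every state visited between $t_k$ and $t_{k+1}$ has output $g(n,k)$ or $g(n,k+1)$. Also $t_k\to\infty$, because $\tau$ is bounded on bounded time intervals. This proves (ii).

**Placement.** For $a>1$, the activation has a nondegenerate local minimum. Take $\bar b$ at that minimum and $\bar w>0$ small. Taylor's formula shows that $r\mapsto f(\bar wr+\bar b)$ is placed. Placement is an open condition, so we may perturb $\bar w$ and $\bar b$ to rational values.

Define $x^+$ like $x^\circ$, with each $o(q)$ replaced by $(1+o(q))/2$. Use the line $x(r)=(\bar wr+\bar b)x^+$, on which the preactivation is

$$\langle w,x^+\rangle(\bar wr+\bar b)+b_1 .$$

At the times considered above, $s>0$, the bias $b_1$ is close to zero, and $\langle w,x^+\rangle$ is close to $(1+o(q))/2$. Small $\kappa$ and large $J$ make these errors as small as needed. If $o(q)=1$, the unit is placed by openness. If $o(q)=-1$, the preactivations for $|r|\le2$ lie in $(-\pi/2,\pi/2)$, where $f$ is increasing. The hidden output is then monotone in $r$, so the unit is not placed. This proves (iii). □
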